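\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}
\newtheorem{proposition}[lem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ERM}{\mathrm{ERM}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Robust Stochastic Convex Optimization:\\ Optimal Dimension-Free Rates in Every Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic convex optimization when an adversary reads the sample and then replaces an $\eps$ fraction of it. Existing analyses either need a sample that grows with the dimension or rely on a uniformly convex regularizer. Such a regularizer is available only for problems that can also be learned online.

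We determine the dimension-free rate for every norm and every convex domain. Given $n\ge\eps^{-3/2}$ corrupted examples, our algorithm has excess population loss $O(R_{1/\eps})$, where $R_m$ is the Rademacher complexity of linear losses on $m$ examples. For every domain, a matching lower bound holds on its Cartesian powers, which have the same Rademacher complexity. This also gives the exact exponent of $\eps$ in every infinite-dimensional Banach space. The algorithm resembles the way Feldman, Koren and Talwar (2020) use batch sizes to equalize privacy across examples. We choose batch sizes through a zero-sum game so that no example has a large influence on a bagged empirical minimizer.
\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO), a learner receives examples $x_1,\ldots,x_n$ drawn independently from an unknown distribution $\cP$. It must find a point of a convex set $\K\subseteq\R^d$ that nearly minimizes $F(w)=\E_{x\sim\cP}[f(w,x)]$, where each $f(\cdot,x)$ is convex and Lipschitz in a given norm. We call the domain together with the norm a \emph{geometry}. This paper concerns SCO under \emph{adaptive contamination}, also called strong contamination: before the learner sees the sample, an adversary inspects it and replaces up to $\eps n$ examples.

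The problem is well understood when the sample is large compared to the dimension. Following \cite{DKKLSS19,PSBR20}, Gao et al.~\cite{GLZW25} ask for the optimal rates of robust SCO. They obtain $\widetilde O(\sqrt\eps+\sqrt{d/n})$ in Euclidean space when the gradients have bounded covariance.\footnote{In the introduction the Lipschitz constant, the covariance bound and the diameter are treated as constants.} For Lipschitz losses, a minimizer of the corrupted empirical loss is an $O(\eps)$-minimizer of the clean one, so bounds for approximate empirical risk minimization (ERM) apply \cite{CLY24}. All of these results need $n\gtrsim d$, as does any analysis that covers every empirical minimizer \cite{Fel16}. In contrast, the rates of SCO on clean data need not depend on $d$.

An \emph{oblivious} adversary, which can only move $\cP$ by $\eps$ in total variation, adds just $O(\eps)$ to the clean rate. Subsampling reduces adaptive adversaries to oblivious ones \cite{BLMT22,BV24}, but the overhead grows with the logarithm of the number of possible examples. Here that quantity can be exponential in $d$. The two adversaries are known to differ for mean testing \cite{CHLLN23} and for distribution learning \cite{LBK25}.

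Two simple arguments avoid the dimension. First, if $\K$ carries a bounded strongly convex regularizer, then adding it with coefficient $\lambda$ limits the adversary to moving the minimizer by $O(\eps/\lambda)$. The usual stability analysis \cite{SSSS10} then gives $O(\sqrt\eps+1/\sqrt n)$, and uniformly convex regularizers give analogous bounds. However, such a regularizer also yields a no-regret online algorithm \cite{SST11}. This route therefore gives nothing dimension-free even for monotone sequences under the supremum norm. Second, one can train on $m$ random examples and hope that none was replaced. This costs $\eps m$ on top of the clean rate, so a clean rate of $1/\sqrt m$ becomes $\eps^{1/3}$.

This leaves open what the dimension-free rate is in a general geometry, and whether it is governed by online or by statistical complexity. We show that it is governed by the Rademacher complexity of linear losses,
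\[
R_m(\K)=\sup_{\|g_1\|_*,\ldots,\|g_m\|_*\le1}\ \E_\sigma\Big[\sup_{w\in\K}\frac1m\sum_{j=1}^m\sigma_j\ip{g_j}{w}\Big],
\]
where the $\sigma_j$ are independent uniform signs. Let $\Risk(\K,\eps,n)$ be the minimax expected excess loss under adaptive contamination, for the worst family of convex $1$-Lipschitz losses. Let $\K^N$ be the $N$-fold Cartesian power of $\K$ with the norm $\frac1N\sum_{i\le N}\|w_i\|$. Taking powers increases the dimension and changes neither the diameter nor $R_m$.

\begin{thm}\label{thm:intro}
Let $\K$ be a compact convex set in a finite-dimensional normed space. Let $0<\eps\le1/16$, $n\ge\eps^{-3/2}$ and $m=\lfloor1/\eps\rfloor$. Then
\[
\frac{R_m(\K)}{132}\ \le\ \sup_{N\ge1}\Risk(\K^N,\eps,n)\ \le\ 75\,R_m(\K).
\]
\end{thm}

In high dimension, then, contamination caps the effective sample size at $1/\eps$. The upper bound also holds with high probability, simultaneously for all corruptions of the sample. Up to a constant factor, it is achieved in expectation with polynomially many ERM computations.

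For example, let $\K\subseteq[0,1]^d$ be the convex hull of a class of VC dimension $V$, with the $\ell_\infty$ norm. The supremum defining $R_m$ is attained at signed coordinate vectors, so $R_m=O(\sqrt{V/m})$. Arbitrary convex Lipschitz losses over $\K$ can thus be learned to excess loss $O(\sqrt{V\eps})$, regardless of $d$ and of the Littlestone dimension of the class. The main ideas are as follows.

\paragraph{Balancing influence:}
Our method has an analogue in the Snowball-SGD algorithm of Feldman, Koren and Talwar \cite{FKT20} for private SCO. One-pass noisy SGD protects most examples well, but exposes those used near the end. Their remedy is to give each step a batch size proportional to its exposure. Every example is then equally protected, and the total cost is small because the \emph{average} exposure was small.

Bagging \cite{Bre96} has a similar imbalance. It makes an algorithm insensitive to the removal of a typical example \cite{SBW24a,SBW24b}, but the adversary's examples need not be typical. We give example $i$ a batch size $b_i$: it is drawn $b_i$ times less often, and counts $b_i$ times when drawn. Accuracy and average sensitivity are both preserved as long as $\sum_ib_i=O(n)$. In \cite{FKT20} the exposures are known in advance. Here they depend on the data, and suppressing one example can expose another. We therefore obtain the batch sizes from the minimax theorem. A related device in linear algebra is the reweighting of rows to bound all leverage scores \cite{CLMMPS15}.

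\paragraph{Data-dependent batch sizes:}
Balancing lets the adversary steer the batch sizes of the clean examples. We show that this reveals only $O(1/\eps)$ nats about the sample. Splitting the loss into a linear part and a nonnegative Bregman divergence, as Carmon et al.~\cite{CLY24} do, we bound the resulting cost by $O(1/(\eps n))$ through a compression argument in the style of \cite{LW86}. The algorithm and its analysis are in Section~\ref{sec:upper}.

\paragraph{Lower bound:}
We divide the useful signal among about $1/\eps$ groups of examples, one of which is forged. The forged group points in a direction that is penalized by the population but by no sampled loss. Such directions are familiar from the lower bounds for ERM in \cite{SSSS10,Fel16}. The learner cannot tell which group is forged, and following it cancels the gain from all the others (Section~\ref{sec:lower}).

\paragraph{Infinite-dimensional case:}
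On the unit ball of any infinite-dimensional Banach space, the rate is $\eps^{1-1/t+o(1)}$, where $t$ is the supremum of the Rademacher types of the dual (Section~\ref{sec:banach}). In particular, the rate is $\Theta(\sqrt\eps)$ in some spaces that have no equivalent uniformly convex norm.

\paragraph{No optimal rate by uniform bagging:}
The balancing step cannot be omitted. Section~\ref{sec:uniform} shows that with unit batch sizes the excess loss is $\Omega(\eps^{1/3})$ for every bag size, already on the Euclidean ball.

\paragraph{Scope:}
For $n<\eps^{-3/2}$, Theorem~\ref{thm:upper} still gives a bound, but we do not determine the optimal rate in that range. Our lower bounds concern high dimension. For a fixed $\K$ and $n\gg d/\eps$, smaller excess loss is possible.

\section{Preliminaries}

\subsection{Convex Losses and Contamination}

Fix a norm $\|\cdot\|$ on $\R^d$ with dual $\|\cdot\|_*$, and a compact convex set $\K$ of diameter $D>0$. For each $x\in\cX$, the loss $f(\cdot,x)$ is convex and $1$-Lipschitz on $\R^d$. A convex Lipschitz function on $\K$ always has such an extension, and for $L$-Lipschitz losses all bounds are multiplied by $L$. To avoid questions of measurability we take $\cX$ to be finite. No bound depends on its size. We write $F^*=\min_{\K}F$ and $F_S(w)=\frac1n\sum_if(w,x_i)$.

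\begin{defn}
A dataset $\tilde S\in\cX^n$ is an \emph{$\eps$-corruption} of $S\in\cX^n$ if the two differ in at most $\eps n$ positions. An \emph{adversary} is a randomized map from each $S$ to an $\eps$-corruption $\tilde S$. We set
\[
\Risk(\K,\eps,n)=\sup_{\cX,f}\ \inf_{\mathcal A}\ \sup_{\cP,\ \mathrm{adversary}}\E\big[F(\mathcal A(\tilde S))-F^*\big],
\]
where $S\sim\cP^n$ and $\mathcal A$ ranges over randomized maps from $\cX^n$ to $\K$.
\end{defn}

\subsection{Rademacher Complexity}

We abbreviate $R_m=R_m(\K)$. A sum of $k$ independent signs has expected absolute value at least $\sqrt{k/2}$ \cite{Sza76}. We will use that
\begin{equation}\label{eq:basic}
R_{m+1}\le R_m,\qquad (m+1)R_{m+1}\ge mR_m,\qquad R_m\ge D/\sqrt{8m}.
\end{equation}
For the first inequality, write an average of $m+1$ terms as the mean of its leave-one-out averages. For the second, take $g_{m+1}=0$. For the third, take every $g_j$ equal to a unit functional that varies by $D$ over $\K$.

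A functional of norm at most $1$ on $\K^N$ has the form $\frac1N\sum_i\ip{g_i}{w_i}$ with all $\|g_i\|_*\le1$. The supremum over $w$ splits across the factors, so $R_m(\K^N)=R_m(\K)$.

The next lemma extends the definition of $R_m$ to unequal coefficients. It uses the standard splitting argument from the theory of type.

\begin{lem}\label{lem:weighted}
For all $m\ge1$, $c\in\R^s$ and $g_1,\ldots,g_s$ of dual norm at most $1$,
\[
\E_\sigma\sup_{w\in\K}\sum_{j=1}^sc_j\sigma_j\ip{g_j}{w}\le\sqrt{2/m}\,\|c\|_2\,(s+m)\,R_m .
\]
\end{lem}
\begin{proof}
The left side is convex and even in each $c_j$, hence nondecreasing in each $|c_j|$. Assume $c\ne0$. Put $\tau=\|c\|_2/\sqrt m$ and $k_j=\lceil c_j^2/\tau^2\rceil$, so that $\sum_jk_j\le s+m$. Let $Y_j$ be independent sums of $k_j$ signs. Then $Y_j$ is distributed as $\sigma_j|Y_j|$, and $|c_j|\le\sqrt2\,\tau\,\E|Y_j|$. By monotonicity and Jensen's inequality, the left side is at most
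\[
\sqrt2\,\tau\,\E\sup_{w\in\K}\sum_jY_j\ip{g_j}{w}\le\sqrt2\,\tau\,(s+m)R_{s+m}\le\sqrt2\,\tau\,(s+m)R_m.\qedhere
\]
\end{proof}

\subsection{Poisson Sampling}

Let $P^t$ be a vector of independent Poisson variables with means $t\lambda_i$, and write $P=P^1$. For bounded $\varphi$, the Poisson mass function gives
\begin{align}
\E[P_i\,\varphi(P-e_i)]&=\lambda_i\,\E[\varphi(P)],\label{eq:mecke}\\
\frac{d}{dt}\E[\varphi(P^t)]&=\sum_i\lambda_i\,\E[\varphi(P^t+e_i)-\varphi(P^t)],\label{eq:deriv}\\
\Pr[P^t=z]&\le e^{(1-t)\sum_i\lambda_i}\,\Pr[P=z]\qquad(0\le t\le1).\label{eq:density}
\end{align}

\subsection{Half-Sample Averaging}

A \emph{batch} is a pair $(x,b)$, standing for $b$ copies of the example $x$ that are kept or dropped together. A \emph{bag} is a finite multiset of batches. For every bag $U$, fix a minimizer $\ERM(U)$ of $\sum_{(x,b)\in U}b\,f(w,x)$ over $\K$, with ties broken arbitrarily. Define
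\[
h(U)=\E_H[\ERM(H)],
\]
where $H$ keeps each batch of $U$ independently with probability $1/2$.

\begin{lem}\label{lem:half}
Let $U$ consist of the batches $u_j=(x_j,b_j)$ for $j\in[s]$, and let $\Delta_j=\|h(U)-h(U-u_j)\|$. For all $m\ge1$ and $v\in\K$,
\begin{align}
\sum_jb_j\Delta_j&\le\sqrt{2/m}\,\Big(\sum_jb_j^2\Big)^{1/2}(s+m)R_m,\label{eq:half1}\\
\sum_jb_j\big(f(h(U-u_j),x_j)-f(v,x_j)\big)&\le2\sum_jb_j\Delta_j.\label{eq:half2}
\end{align}
\end{lem}
\begin{proof}
Let $\sigma_j=1$ if $H$ keeps $u_j$ and $\sigma_j=-1$ otherwise. Put $h_j^\pm=\E[\ERM(H)\mid\sigma_j=\pm1]$. Then $h_j^-=h(U-u_j)$ and
\[
h(U)-h_j^-=\tfrac12(h_j^+-h_j^-)=\E[\sigma_j\ERM(H)].
\]
Let $g_j$ be a unit functional attaining the norm of this vector. Then $\sum_jb_j\Delta_j=\E\sum_jb_j\sigma_j\ip{g_j}{\ERM(H)}$, and Lemma~\ref{lem:weighted} gives \eqref{eq:half1}. Next, convexity and the optimality of $\ERM(H)$ give
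\[
\sum_jb_jf(h_j^+,x_j)\le2\,\E\sum_{j:\sigma_j=1}b_jf(\ERM(H),x_j)\le2\,\E\sum_{j:\sigma_j=1}b_jf(v,x_j)=\sum_jb_jf(v,x_j).
\]
Since $f(h_j^-,x_j)\le f(h_j^+,x_j)+2\Delta_j$, this proves \eqref{eq:half2}.
\end{proof}

\section{Robust SCO via Influence Balancing}\label{sec:upper}

Fix an observed dataset $\tilde S=(\tilde x_1,\ldots,\tilde x_n)$ and an integer $m\ge1$. The admissible vectors of batch sizes form the finite set
\[
\cB=\Big\{b\in\{1,2,4,\ldots\}^n:\ \sum_ib_i\le3n\Big\}.
\]
For $b\in\cB$, put $u_i=(\tilde x_i,b_i)$ and $\lambda_i=m/(nb_i)$. The random bag $U^b$ contains $P_i$ copies of $u_i$, where the $P_i\sim\mathrm{Poisson}(\lambda_i)$ are independent. Every example has expected total weight $\lambda_ib_i=m/n$, whatever its batch size. For $I\subseteq[n]$, let $U^b_I$ be the part of the bag that comes from indices in $I$. Define
\[
J_i(b,I)=\E\|h(U^b_I+u_i)-h(U^b_I)\|,\qquad J_i(b)=J_i(b,[n]).
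\]
We call $J_i(b)/b_i$ the \emph{influence} of example $i$. The division by $b_i$ accounts for how rarely the example is drawn. For a distribution $\pi$ on $\cB$, let
\[
\theta(\pi)=\max_{i\in[n]}\ \E_{b\sim\pi}[J_i(b)/b_i].
\]

\begin{algorithm}[htb]
\caption{Balanced bagging}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Dataset $\tilde S\in\cX^n$, loss $f$, bag size $m$.
\STATE find a distribution $\pi$ on $\cB$ that minimizes $\theta(\pi)$.
\RETURN $\hat w=\E_{b\sim\pi}\,\E[h(U^b)]$.
\end{algorithmic}
\end{algorithm}

We first analyze this deterministic algorithm. Section~\ref{sec:efficient} replaces both steps by sampling.

\subsection{Robustness Guarantees for Balanced Bagging}

Whatever the batch sizes, the quantities $J_i$ are small on average.

\begin{lem}\label{lem:average}
For every $b\in\cB$ and $I\subseteq[n]$, we have $\frac1n\sum_{i\in I}J_i(b,I)\le6R_m$.
\end{lem}
\begin{proof}
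Apply \eqref{eq:half1} to $U^b_I$ and take expectations. By \eqref{eq:mecke}, the left side has expectation
\[
\sum_{i\in I}\lambda_ib_iJ_i(b,I)=\frac mn\sum_{i\in I}J_i(b,I).
\]
The squared batch sizes in the bag have expected sum $\sum_{i\in I}\lambda_ib_i^2\le3m$. The number $s$ of batches is Poisson with mean at most $m$, so $\E(s+m)^2\le m+4m^2\le5m^2$. By Cauchy--Schwarz, the right side has expectation at most $\sqrt{2/m}\cdot\sqrt{3m}\cdot\sqrt5\,m\,R_m=\sqrt{30}\,mR_m$.
\end{proof}

Choosing batch sizes in proportion to exposure turns this average bound into a uniform one.

\begin{lem}[Balancing]\label{lem:balance}
For every probability vector $q$ on $[n]$, let $b_i(q)$ be the least power of two that is at least $\max\{1,nq_i\}$. Then $b(q)\in\cB$ and
\[
\sum_iq_i\,\frac{J_i(b(q))}{b_i(q)}\le6R_m.
\]
Consequently, $\min_\pi\theta(\pi)\le6R_m$.
\end{lem}
\begin{proof}
We have $b_i(q)\le1+2nq_i$, so $b(q)\in\cB$. Since $q_i/b_i(q)\le1/n$, the displayed bound follows from Lemma~\ref{lem:average}. The last claim is the minimax theorem for the finite game on $\cB\times[n]$ with payoff $J_i(b)/b_i$.
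\end{proof}

A bag may contain several corrupted batches, and they may act in concert. The next lemma controls their joint effect.

\begin{lem}\label{lem:group}
Let $C\subseteq[n]$ have size at most $n/m$, and let $I=[n]\setminus C$. For every distribution $\pi$ on $\cB$,
\[
\E_{b\sim\pi}\,\E\|h(U^b)-h(U^b_I)\|\le(e-1)\,\theta(\pi).
\]
\end{lem}
\begin{proof}
Fix $b$, and note that $\sum_{i\in C}\lambda_i\le1$. Let $U(t)$ consist of $U^b_I$ together with an independent $\mathrm{Poisson}(t\lambda_i)$ number of copies of $u_i$ for each $i\in C$. Put $\rho(t)=\E\|h(U(t))-h(U^b_I)\|$, so that $\rho(0)=0$. Condition on $U^b_I$ and apply \eqref{eq:deriv}, the triangle inequality and \eqref{eq:density}. This gives
\[
\rho'(t)\le\sum_{i\in C}\lambda_i\,\E\|h(U(t)+u_i)-h(U(t))\|\le e^{1-t}\sum_{i\in C}\lambda_iJ_i(b).
\]
Hence $\rho(1)\le(e-1)\frac mn\sum_{i\in C}J_i(b)/b_i$. It remains to average over $b\sim\pi$.
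\end{proof}

\subsection{Utility Guarantees for the Clean Part of the Bag}

By Lemma~\ref{lem:group}, it suffices to analyze $h(U^b_I)$, where $I$ is the set of untouched indices. We begin with its empirical loss.

\begin{lem}\label{lem:empirical}
For every $b\in\cB$, $I\subseteq[n]$ and $v\in\K$,
\[
\frac1n\sum_{i\in I}\E\big[f(h(U^b_I),\tilde x_i)-f(v,\tilde x_i)\big]\le12R_m.
\]
\end{lem}
\begin{proof}
Apply \eqref{eq:half2} to $U^b_I$ and take expectations using \eqref{eq:mecke}. The left side becomes $m$ times the quantity to be bounded. The right side becomes $\frac{2m}n\sum_{i\in I}J_i(b,I)$, which is at most $12mR_m$ by Lemma~\ref{lem:average}.
\end{proof}

Although $U^b_I$ contains only clean examples, both $b$ and $I$ can depend on the whole clean sample $S=(x_1,\ldots,x_n)$. We therefore need a generalization bound that holds for all $b$ and $I$ at once.

\begin{lem}\label{lem:transfer}
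There is a function $\xi$ of the clean sample alone with the following properties. For every $S$, $b\in\cB$ and $I\subseteq[n]$ such that $\tilde x_i=x_i$ on $I$, the point $w=h(U^b_I)$ satisfies
\[
\E[F(w)]-F^*\le2\,\E[F_S(w)-F_S(w^*)]+\frac{10Dm}n+\xi(S).
\]
Here $w^*$ is a fixed minimizer of $F$, and the expectations are over the bag only. For $S\sim\cP^n$ we have $\E[\xi(S)]\le4R_n$, and with probability at least $1-\delta$,
\[
\xi(S)\le4R_n+\frac{4D\ln(2/\delta)}n+2D\sqrt{\frac{2\ln(2/\delta)}n}.
\]
\end{lem}
\begin{proof}
By first-order optimality and the sum rule for subdifferentials, there are $g(x)\in\partial f(w^*,x)$ whose mean $\bar g$ under $\cP$ satisfies $\ip{\bar g}{w-w^*}\ge0$ on $\K$. Define
\[
\psi(w,x)=f(w,x)-f(w^*,x)-\ip{g(x)}{w-w^*},
\]
which lies in $[0,2D]$ for $w\in\K$. Let $\Psi$ and $\Psi_S$ be its population and empirical means, and let $g_S$ be the empirical mean of $g$. For every $w\in\K$,
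\begin{equation}\label{eq:split}
\begin{aligned}
F(w)-F^*&\le\Psi(w)+2\ip{\bar g}{w-w^*}\\
&=2\big(F_S(w)-F_S(w^*)\big)+\big(\Psi(w)-2\Psi_S(w)\big)+2\ip{\bar g-g_S}{w-w^*}.
\end{aligned}
\end{equation}

We now bound the middle term. Describe a clean bag by an array $c=(c_{i,a})$, where $c_{i,a}$ counts the batches $(x_i,a)$ that come from index $i$, for $a\in\{1,2,4,\ldots\}$. Let $w_c$ be the value of $h$ on this bag, and let $\Gamma_c\subseteq[n]$ be the set of indices it uses. Let $Q$ be the law of an array with independent entries $c_{i,a}\sim\mathrm{Poisson}(m/(na))$. These means sum to $2m$, and $Q$ does not depend on $S$.

The array of $U^b_I$ is distributed as $Q$ conditioned on the vanishing of all entries other than $c_{i,b_i}$ for $i\in I$. That event has probability at least $e^{-2m}$. Hence the law of this array is pointwise at most $e^{2m}Q$. Under this law we also have $\E|\Gamma_c|\le m$.

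Put
\[
Z(S,c)=\frac1{2D}\sum_{i\notin\Gamma_c}\Big(\tfrac12\Psi(w_c)-\psi(w_c,x_i)\Big),\qquad W(S)=\E_{c\sim Q}\big[e^{Z(S,c)}\big].
\]
For fixed $c$, the point $w_c$ is independent of the examples outside $\Gamma_c$. Any random variable $Y\in[0,1]$ satisfies $\E e^{-Y}\le1-\E Y/2\le e^{-\E Y/2}$. Therefore $\E_Se^{Z(S,c)}\le1$ for every $c$, and so $\E W(S)\le1$.

Now fix $S$ and let $c$ be the array of $U^b_I$. By Jensen's inequality, $\E Z(S,c)\le2m+\ln W(S)$. Since $0\le\psi\le2D$, we also have $2DZ\ge\frac n2\Psi(w_c)-D|\Gamma_c|-n\Psi_S(w_c)$. Together these give
\[
\E[\Psi(w_c)-2\Psi_S(w_c)]\le\frac{4D}n\,\E Z+\frac{2D}n\,\E|\Gamma_c|\le\frac{10Dm}n+\frac{4D}n\ln W(S).
\]
By \eqref{eq:split}, the first claim holds with
\[
\xi(S)=\frac{4D}n\ln W(S)+2\sup_{w\in\K}\ip{\bar g-g_S}{w-w^*}.
\]
We have $\E\ln W\le0$, and Markov's inequality gives $W\le2/\delta$ with probability at least $1-\delta/2$. The supremum has mean at most $2R_n$ by symmetrization. It changes by at most $2D/n$ when one example changes, so McDiarmid's inequality completes the proof.
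\end{proof}

\subsection{The Excess Loss of Balanced Bagging}

\begin{thm}\label{thm:upper}
Let $m$ be an integer with $1\le m\le\min\{n,1/\eps\}$. With probability at least $1-\delta$ over $S\sim\cP^n$, the output of Algorithm~\ref{alg:main} on every $\eps$-corruption of $S$ satisfies
\[
F(\hat w)-F^*\le45R_m+\frac{10Dm}n+7D\sqrt{\frac{\ln(2/\delta)}n}.
\]
Moreover, $\E[F(\hat w)]-F^*\le45R_m+10Dm/n$ against every adversary.
\end{thm}
\begin{proof}
Fix $S$ and an $\eps$-corruption $\tilde S$. Let $C$ be the set of positions where they differ and $I$ its complement, so that $|C|\le\eps n\le n/m$. By convexity, the Lipschitz property and Lemma~\ref{lem:group},
\[
F(\hat w)\le\E_{b\sim\pi}\E[F(h(U^b))]\le\E_{b\sim\pi}\E[F(h(U^b_I))]+(e-1)\theta(\pi).
\]
The clean examples in positions $C$ contribute at most $\eps D$ to any difference $F_S(w)-F_S(w^*)$. Lemma~\ref{lem:empirical} thus gives $\E[F_S(h(U^b_I))-F_S(w^*)]\le12R_m+\eps D$ for every $b$. By Lemma~\ref{lem:transfer},
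\begin{equation}\label{eq:total}
\E_{b\sim\pi}\E[F(h(U^b))]-F^*\le(e-1)\theta(\pi)+24R_m+2\eps D+\frac{10Dm}n+\xi(S).
\end{equation}
Lemma~\ref{lem:balance} gives $(e-1)\theta(\pi)\le11R_m$. By \eqref{eq:basic}, $2\eps D\le2D/\sqrt m\le6R_m$ and $R_n\le R_m$. Both claims now follow from the bounds on $\xi$. For the first, we may assume $\ln(2/\delta)\le n$, since the excess loss never exceeds $D$.
\end{proof}

\begin{cor}[Upper bound of Theorem~\ref{thm:intro}]\label{cor:upper}
If $n\ge\eps^{-3/2}$ and $m=\lfloor1/\eps\rfloor\ge1$, then $\Risk(\K^N,\eps,n)\le75R_m(\K)$ for every $N\ge1$.
\end{cor}
\begin{proof}
Since $n\ge m^{3/2}$, inequality \eqref{eq:basic} gives $10Dm/n\le10D/\sqrt m\le29R_m$. Apply Theorem~\ref{thm:upper} to $\K^N$, which has the same $D$ and $R_m$ as $\K$.
\end{proof}

\subsection{An Implementation with Polynomially Many ERM Calls}\label{sec:efficient}

\begin{proposition}
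For $n\ge2$ and $m$ as in Theorem~\ref{thm:upper}, a randomized algorithm achieves expected excess loss at most $54R_m+10Dm/n$ using $O(ndm^2\log n)$ evaluations of $\ERM$ and of the norm.
\end{proposition}
\begin{proof}
Let $\hat h(U)$ be the average of $\ERM(H)$ over $8dm$ independent half-samples $H$ of $U$. By John's theorem there is a Euclidean norm between $\|\cdot\|$ and $\sqrt d\,\|\cdot\|$. Computing the variance in that norm gives $\E\|\hat h(U)-h(U)\|\le D/\sqrt{8m}\le R_m$.

Run exponential weights on $[n]$ for $T=\lceil16m\ln n\rceil$ rounds. In round $t$, with current distribution $q_t$, set $b^t=b(q_t)$ as in Lemma~\ref{lem:balance} and draw one bag $U\sim U^{b^t}$. Give index $i$ the gain
\[
G_{t,i}=\|\hat h(U+u_i)-\hat h(U)\|/b^t_i\in[0,D].
\]
Its mean $\bar G_{t,i}$ given the past is within $2R_m$ of $J_i(b^t)/b^t_i$, so $\ip{q_t}{\bar G_t}\le8R_m$. The regret of exponential weights is at most $D\sqrt{T\ln n/2}$ \cite[Theorem~2.2]{CL06}. By Hoeffding's lemma, the same quantity bounds $\E\max_i\sum_t(\bar G_{t,i}-G_{t,i})$. Hence the uniform distribution $\pi$ on $b^1,\ldots,b^T$ satisfies
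\[
\E[\theta(\pi)]\le10R_m+D\sqrt{2\ln n/T}\le11R_m.
\]
Draw $b\sim\pi$ and a fresh bag, and output $\hat h(U^b)$. Inequality \eqref{eq:total} holds for every $\pi$. Its first term now has mean at most $19R_m$ in place of $11R_m$, and using $\hat h$ for the output adds at most $R_m$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first isolate the structure that the adversary needs. We then find it in the powers of an arbitrary domain and in $\ell_p$ balls.

\begin{defn}
A \emph{$(k,M,r)$-system} for $\K$ is a family of affine $1$-Lipschitz functions $\phi_{l,u}$, for $l\in[k]$ and $u\in[M]$, with the following property. For every $v\in[M]^k$ there are $w^1,\ldots,w^k\in\K$ such that
\begin{enumerate}
\item $\phi_{l,u}(w^j)\le0$ whenever $l=j$ or $u\ne v_l$;
\item $\frac1{k(k-1)}\sum_j\sum_{l\ne j}\phi_{l,v_l}(w^j)\ge r$.
\end{enumerate}
\end{defn}

Throughout this section, $\eps\le1/16$, $n\ge\eps^{-3/2}$, $k=\lceil20/\eps\rceil$ and $M=4k^22^n$.

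\begin{lem}\label{lem:system}
If $\K$ has a $(k,M,r)$-system, then $\Risk(\K,\eps,n)\ge r/6$.
\end{lem}
\begin{proof}
An example is a tuple $x=(A_1,\ldots,A_k,i,a)$ with $A_l\subseteq[M]$, $i\in[k]$ and $a\in[M]$. Its loss is the convex $1$-Lipschitz function
\[
f(w,x)=\frac23\max\Big\{0,\ \max_{l\in[k],\,u\in A_l}\phi_{l,u}(w)\Big\}-\frac13\phi_{i,a}(w).
\]
For $j\in[k]$ and $v\in[M]^k$, define $\cP_{j,v}$ by the following independent choices. The set $A_j$ is a uniform subset of $[M]$. For $l\ne j$, the set $A_l$ is a uniform subset of $[M]\setminus\{v_l\}$. The index $i$ is uniform on $[k]\setminus\{j\}$, and $a=v_i$. This distribution does not depend on $v_j$. Let $F_{j,v}$ be its population loss.

\emph{No point is good for all $j$.} Fix $v$ and $w\in\K$, and put $y_l=\phi_{l,v_l}(w)$. Since $v_j\in A_j$ with probability $1/2$,
\[
F_{j,v}(w)\ge\frac13\max\{0,y_j\}-\frac1{3(k-1)}\sum_{l\ne j}y_l.
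\]
The average of the right side over $j$ is nonnegative. On the other hand, under $\cP_{j,v}$ the first term of the loss vanishes at $w^j$, so $\frac1k\sum_jF_{j,v}(w^j)\le-r/3$. Therefore
\begin{equation}\label{eq:nogood}
\frac1k\sum_j\big(F_{j,v}(w)-F_{j,v}^*\big)\ge\frac r3\qquad\text{for all }v\text{ and all }w\in\K.
\end{equation}

\emph{The adversary hides $j$.} In experiment $j$, the labels $v_l$ for $l\ne j$ are independent and uniform, and $S\sim\cP_{j,v}^n$. The adversary picks $v_j$ uniformly among the labels that lie in none of the $n$ sampled sets $A_j$, or arbitrarily if there is no such label. It then changes the pair $(i,a)$ of each example to $(j,v_j)$, independently with probability $1/k$. If this would change more than $\eps n$ examples, it changes none. Let $\mu_j$ be the resulting law of $(v,\tilde S)$.

We compare $\mu_j$ with a law $\nu$ that does not depend on $j$. Under $\nu$, the vector $v$ is uniform and the examples are independent given $v$. Every $A_l$ is a uniform subset of $[M]\setminus\{v_l\}$, the index $i$ is uniform on $[k]$, and $a=v_i$. The two laws differ for only two reasons.

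The first is the law of the $n$ sets $A_j$. Let $Y$ count the labels that they all miss. Under $\nu$, these sets have density $Y/\E Y$ with respect to uniform sets, for which $Y\sim\mathrm{Bin}(M,2^{-n})$ and $\E Y=4k^2$. Given the sets, $v_j$ is uniform among the missed labels under both laws. This contributes at most $\frac12\E|Y/\E Y-1|\le1/(4k)$ to the total variation distance.

The second is the budget. Put $z=\eps^{-1/2}\ge4$, so that $\eps n\ge z$ and $k\le21z^2$. The number of proposed changes is binomial with mean at most $\eps n/20$. It exceeds $\eps n$ with probability at most $(e/20)^{\eps n}\le(e/20)^z$. This is at most $1/(4k)$, because $21z^2(e/20)^z\le1/4$ for $z\ge4$.

Thus each $\mu_j$ is within $1/(2k)$ of $\nu$. The pointwise minimum $\mu=\min_j\mu_j$ is at least $\nu-\sum_j(\nu-\mu_j)_+$, so it has mass at least $1/2$. Excess loss is nonnegative, so its expectation in experiment $j$ is at least its integral against $\mu$. By \eqref{eq:nogood}, the average of these integrals over $j$ is at least $r/6$ for every learner. Some $j$ and $(v_l)_{l\ne j}$ therefore give expected excess loss at least $r/6$.
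\end{proof}

\subsection{Powers of an Arbitrary Domain}

\begin{thm}[Lower bound of Theorem~\ref{thm:intro}]
For $N=2^{kM}$ and $m=\lfloor1/\eps\rfloor$, we have $\Risk(\K^N,\eps,n)\ge R_m(\K)/132$.
\end{thm}
\begin{proof}
View a point of $\K^N$ as a function $w\colon\{\pm1\}^{[k]\times[M]}\to\K$, with norm $\E_\omega\|w(\omega)\|$ for uniform $\omega$. Let $g_1,\ldots,g_k$ attain $R_k(\K)$, and define the $1$-Lipschitz functionals
\[
\phi_{l,u}(w)=\E_\omega\big[\omega_{l,u}\ip{g_l}{w(\omega)}\big].
\]
Given $v$, let $w^j(\omega)$ maximize $\sum_{l\ne j}\omega_{l,v_l}\ip{g_l}{\cdot}$ over $\K$, chosen as a function of $(\omega_{l,v_l})_{l\ne j}$ only. Every other coordinate of $\omega$ is independent of $w^j(\omega)$, so the first condition of a system holds with equality. For the second,
\[
\sum_j\sum_{l\ne j}\phi_{l,v_l}(w^j)=\sum_j\E_\sigma\sup_{y\in\K}\sum_{l\ne j}\sigma_l\ip{g_l}{y}\ge(k-1)\,\E_\sigma\sup_{y\in\K}\sum_l\sigma_l\ip{g_l}{y}=k(k-1)R_k.
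\]
This is a $(k,M,R_k)$-system. Since $m\ge16$, we have $k\le20(m+1)\le22m$, and \eqref{eq:basic} gives $R_k\ge R_m/22$. Now apply Lemma~\ref{lem:system}.
\end{proof}

\subsection{The $\ell_p$ Balls}

For standard geometries, a much smaller dimension suffices.

\begin{thm}\label{thm:lp}
There is a universal constant $c$ such that, for $2\le p\le\infty$ and $d\ge cn/\eps$, the unit ball $\K$ of $\ell_p^d$ satisfies
\[
\eps^{1/p}/60\le\Risk(\K,\eps,n)\le110\,\eps^{1/p}.
\]
\end{thm}
\begin{proof}
The dual of $\ell_p$ has type $p/(p-1)$ with constant $1$, so $R_m\le m^{-1/p}$. The upper bound follows from Corollary~\ref{cor:upper} and $m\ge1/(2\eps)$.

For the lower bound, let $q=\lceil8\ln M\rceil=O(n)$. By Hoeffding's inequality, at most an $e^{-q/8}$ fraction of $\{\pm1\}^q$ has inner product above $q/2$ with a given sign vector. A greedy choice thus gives $z_1,\ldots,z_M\in\{\pm1\}^q$ with pairwise inner products at most $q/2$. Split the first $kq$ coordinates of $w$ into blocks $w_1,\ldots,w_k\in\R^q$. Put $s=k^{-1/p}$ and
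\[
\phi_{l,u}(w)=q^{1/p-1}\ip{z_u}{w_l}-s/2.
\]
These functions are $1$-Lipschitz by H\"older's inequality. Given $v$, let $w^j$ have blocks $s\,q^{-1/p}z_{v_l}$ for $l\ne j$ and be zero elsewhere. Then $w^j\in\K$ and $\phi_{l,v_l}(w^j)=s/2$ for $l\ne j$, while all other $\phi_{l,u}(w^j)$ are nonpositive. This is a $(k,M,s/2)$-system. Since $k\le21/\eps$, Lemma~\ref{lem:system} gives the lower bound $s/12\ge\eps^{1/p}/60$.
\end{proof}

\section{The Infinite-Dimensional Case}\label{sec:banach}

A Banach space $Y$ has \emph{type} $r\in[1,2]$ with constant $T_r$ if $\E\|\sum_j\sigma_jy_j\|\le T_r(\sum_j\|y_j\|^r)^{1/r}$ for all finite sequences in $Y$. We use the following theorem of Maurey and Pisier \cite{MP76}. Suppose that $Y$ is infinite-dimensional and $t$ is the supremum of its types. Then for all $d$ and $\eta>0$ there is a linear map $E\colon\ell_t^d\to Y$ with $(1-\eta)\|g\|_t\le\|Eg\|\le\|g\|_t$ for all $g$. In this section $F^*$ denotes an infimum.

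\begin{thm}\label{thm:banach}
Let $\K$ be the unit ball of an infinite-dimensional Banach space $X$, and let $t$ be the supremum of the types of $X^*$. Let $\eps\le1/16$ and $n\ge\eps^{-3/2}$. If $X^*$ has type $r$ with constant $T_r$, then
\[
\eps^{1-1/t}/60\le\Risk(\K,\eps,n)\le110\,T_r\,\eps^{1-1/r}.
\]
\end{thm}
\begin{proof}
Fix a finite family of losses and $\eta>0$. By taking a net in the simplex of distributions on $\cX$, we find finitely many points of $\K$ that include an $\eta$-minimizer of $F$ for every $\cP$. Their convex hull $\K'$ is compact and finite-dimensional. By the Hahn--Banach theorem, $R_m(\K')\le T_rm^{1/r-1}$. Apply Corollary~\ref{cor:upper} to $\K'$ and let $\eta\to0$.

For the lower bound, let $1/p=1-1/t$, take $d$ as in Theorem~\ref{thm:lp}, and take $E\colon\ell_t^d\to X^*$ as above. Define $A\colon X\to\ell_p^d$ by $\ip g{Aw}=\ip{Eg}w$. The set $A\K$ has support function $g\mapsto\|Eg\|$. Hence it lies in the unit ball of $\ell_p^d$, and its closure contains the ball of radius $1-\eta$. Compose the losses of Theorem~\ref{thm:lp} with $A$. They remain convex and $1$-Lipschitz. Applying $A$ to the output of a learner for the new losses gives a learner on the $\ell_p$ ball whose excess loss is larger by at most $\eta$. Let $\eta\to0$.
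\end{proof}

James \cite{Jam78} constructed a nonreflexive space $Y$ of type $2$. Take $X=Y^*$. Then $X^*=Y^{**}$ has type $2$ by local reflexivity, so the rate on the unit ball of $X$ is $\Theta(\sqrt\eps)$, as in Hilbert space. Yet $X$ is not reflexive, and so it has no equivalent uniformly convex norm.

\section{No Optimal Rate by Uniform Bagging}\label{sec:uniform}

One might hope that bagging alone is enough once the bag size is tuned. Call Algorithm~\ref{alg:main} with $b=(1,\ldots,1)$ \emph{uniform bagging}, and let $\ERM$ return the minimizer of least Euclidean norm.

\begin{proposition}
Let $\eps\le1$ and $n\ge1/\eps$, and let $\K$ be the Euclidean unit ball in dimension $d\ge2^n$. For every bag size $m$, there is an instance on which uniform bagging has expected excess loss at least $\eps^{1/3}/16$.
\end{proposition}
\begin{proof}
The output is $\E[\ERM(H)]$, where $H$ contains a $\mathrm{Poisson}(m/(2n))$ number of copies of each observed example.

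Suppose first that $m\ge\eps^{-2/3}$. Let the clean losses be $\max_{i\in A}|w_i|$ for a uniform set $A\subseteq[d]$, read as $0$ when $A$ is empty. Then $F^*=0$. With probability at least $1-1/e$, some coordinate $j$ lies in no sampled set. In that case the adversary replaces $\lfloor\eps n\rfloor\ge\eps n/2$ of the losses by $-w_j$. Now $\ERM(H)=e_j$ if $H$ contains a replaced loss, and $\ERM(H)=0$ otherwise. The output is therefore $\beta e_j$ with $\beta\ge1-e^{-\eps m/4}\ge\eps^{1/3}/5$. Its population loss is $\beta/2$, and $(1-1/e)/10\ge1/16$.

Suppose next that $m<\eps^{-2/3}$, and let the adversary do nothing. Take the losses $xw_1$, where $x\in\{\pm1\}$ has mean $\gamma$ or $-\gamma$ and $\gamma=\eps^{1/3}/4$. Since $F$ is linear, the output has the same expected loss as $\ERM(H)$. That rule reads at most $m$ examples on average, at positions independent of the data. Its laws under the two distributions thus have KL divergence at most $3m\gamma^2\le3/16$, and total variation distance at most $1/3$ by Pinsker's inequality. The two excess losses are $\gamma(1+w_1)$ and $\gamma(1-w_1)$, so their expectations sum to at least $4\gamma/3$. One of them is at least $\eps^{1/3}/6$.
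\end{proof}

In the first instance the influence is concentrated on the replaced examples. For $m\le1/\eps$, giving them batch size about $\sqrt m$ stays within the budget of $\cB$ and lowers the probability that any of them enters the bag to $O(1/\sqrt m)$. Algorithm~\ref{alg:main} achieves the same protection without knowing which examples were replaced.

\end{document}
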